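\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\V}{\mathscr{V}^n_{\omega}}
\newcommand{\F}{\mathcal{F}}

\title{\bf A complexity barrier for global Hartman-Grobman theorems\\ for asymptotically stable semiflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jongeneel showed that a class of asymptotically stable semiflows can be linearized outside an arbitrarily small ball around the equilibrium. We determine how much complexity remains inside that ball. Fix $n\geq 2$ and a concave modulus of continuity $\omega$, and consider the globally asymptotically stable vector fields on $\R^n$ that are smooth away from the origin and have modulus $\omega$. If $\omega$ satisfies Osgood's condition, they are known to form a single topological conjugacy class. We prove that for every other $\omega$, conjugacy is Borel bireducible with the complete orbit equivalence relation, so it is as hard as isomorphism of separable C*-algebras. The lower bound is attained by radial fields that equal $-x$ outside a prescribed ball and, when $n\geq 3$, by finite-time stable ones.
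\end{abstract}

\section{Introduction}
Up to a continuous change of coordinates, there is only one globally asymptotically stable flow on $\R^n$. More precisely, Kvalheim and Sontag \cite[Thm.~2]{KS}, completing an argument from \cite{GSW}, proved that every complete, uniquely integrable, continuous vector field with a globally asymptotically stable equilibrium is topologically conjugate to $\dot x=-x$.

This excludes solutions that reach the equilibrium in finite time, as they generate only a \textit{semi}flow. Jongeneel \cite[Thm.~II.1]{J} covered that case for locally bounded fields that are locally Lipschitz away from the equilibrium. If nonconstant solutions extend backwards for all time, then for every $r>0$ there are coordinates in which the dynamics read $\dot y=-y$ outside $B(0,r)$. He concludes that such semiflows are ``practically indistinguishable'', and sets aside the question of the simplest form they can take inside the ball \cite[Sec.~IV]{J}.

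One might hope to finish the job with a list of normal forms. On the real line this works: the behaviour near $0$ is that of
\[
\dot x=-x,\qquad \dot x=-\mathrm{sgn}(x)\sqrt{|x|},
\]
or that of one equation on each side. In higher dimensions, the time needed to reach the equilibrium can depend discontinuously on the initial state, see \cite{BB} and the planar example in \cite[Sec.~II]{J}. In \cite{J}, this is the reason for stopping at a small ball. We show that the obstacle is as large as it could possibly be, even for fields of the form $\dot x=-v(x)x$ with $v>0$ scalar.

To make this precise we use Borel reducibility \cite{Gao}. Given equivalence relations $E$ and $E'$ on separable metrizable spaces, $E$ is \textit{Borel reducible} to $E'$ if there is a Borel map $\Phi$ with $xEy\iff\Phi(x)E'\Phi(y)$. They are \textit{bireducible} if each reduces to the other. Among the orbit equivalence relations of Borel actions of Polish groups on Polish spaces there is one to which all others reduce \cite[Thm.~5.1.9]{Gao}. It is called the \textit{complete orbit equivalence relation}, and we denote it by $E_{\mathrm{grp}}$. It is bireducible with isomorphism of separable C*-algebras \cite{Sabok} and with homeomorphism of compact metric spaces \cite{Z}. It is not Borel, and it is not \textit{classifiable by countable structures}, that is, it does not reduce to isomorphism of countable graphs \cite{Hjorth,Gao}.

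Several lower bounds for topological conjugacy are known. Conjugacy is not classifiable by countable structures for homeomorphisms of the square \cite{Hjorth}, for diffeomorphisms in dimension at least two \cite{Peng1}, and for minimal homeomorphisms of the torus \cite{Peng2}. Non-Borelness for diffeomorphisms goes back to \cite{FG}. The level $E_{\mathrm{grp}}$ is attained by homeomorphisms of the Hilbert cube \cite{BV} and by minimal compact systems \cite{Dai}, in both cases using infinite-dimensional phase spaces. All these results concern systems with many recurrent points. We attain $E_{\mathrm{grp}}$ in the plane, with a single equilibrium that attracts everything, and we find the exact regularity at which this happens.

\textit{Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $B(0,r)$ for the open Euclidean ball, and $\N=\{1,2,\dots\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_{\geq0}$. Lower semicontinuous is abbreviated to lsc. For $\sigma$ in a countable set, $\sigma\to\infty$ means that $\sigma$ leaves every finite subset. The constant $C$ may change from line to line.

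\section{Main result}
Throughout, $\omega\in\mathcal K_\infty$ is concave. We let $\V$ be the set of vector fields that satisfy the following assumption, with the topology of locally uniform convergence.

\begin{assumption}[Stable vector fields with modulus $\omega$]\label{ass}
The field $X:\R^n\to\R^n$ is $C^\infty$ on $\R^n\setminus\{0\}$, the origin is a globally asymptotically stable equilibrium, and for some $C$ we have $\|X(x)-X(x')\|\leq C\omega(\|x-x'\|)$ whenever $\|x-x'\|\leq1$.
\end{assumption}

Such a field grows at most linearly, and by stability no solution leaves the origin. Hence it generates a semiflow $\varphi_X$, and it falls under case (I) of \cite[Thm.~II.1]{J}. Two fields $X,X'$ are \textit{conjugate} if some homeomorphism $h$ of $\R^n$ satisfies $h\circ\varphi_X^t=\varphi_{X'}^t\circ h$ for all $t\geq0$. They are \textit{locally conjugate} if this holds for a homeomorphism between forward invariant open neighbourhoods of $0$. A field is \textit{finite-time stable} if, in addition to stability, every solution reaches $0$ in finite time.

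Write $x=e^{-u}\theta$ with $\theta\in\Sp^{n-1}$ and $u\in\R$. We call a continuous field \textit{radial} if $X(0)=0$ and $X(x)=-v(\theta,u)x$ for $x\neq0$, where $v$ is smooth and positive and $v=1$ for $u\leq0$. The dividing line will be the failure of Osgood's condition, that is,
\begin{equation}\label{nonosgood}
\int_0^1\frac{\mathrm ds}{\omega(s)}<+\infty.
\end{equation}
For instance, \eqref{nonosgood} holds if $\omega(s)=s|\ln s|^2$ for small $s$. The fields in $\V$ are then locally H\"older with every exponent below $1$.

\begin{theorem}[Every orbit equivalence relation fits inside the ball]\label{thm}
Suppose that $\omega$ satisfies \eqref{nonosgood}, let $r\in(0,1)$, and let a Polish group $G$ act continuously on a compact metrizable space $Y$.
\begin{enumerate}[(I)]
\item For every $n\geq2$ there is a continuous map $Y\ni y\mapsto X_y\in\V$ such that each $X_y$ is radial, $X_y(x)=-x$ outside $B(0,r)$, and
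\[
y'\in Gy\iff X_y,X_{y'}\text{ are conjugate}\iff X_y,X_{y'}\text{ are locally conjugate}.
\]
\item For $n\geq3$, the map can be chosen such that, moreover, there is a $\bar T<+\infty$ with $\varphi^{\bar T}_{X_y}(x)=0$ for all $y\in Y$ and $\|x\|\leq1$.
\end{enumerate}
\end{theorem}

\begin{corollary}[A dichotomy at Osgood's condition]\label{cor}
Let $n\geq2$. If \eqref{nonosgood} fails, every field in $\V$ is conjugate to $\dot x=-x$. If \eqref{nonosgood} holds, conjugacy on $\V$ is Borel bireducible with $E_{\mathrm{grp}}$, and for $n\geq3$ so is conjugacy of the finite-time stable fields in $\V$.
\end{corollary}

The first alternative is a direct consequence of \cite{KS}. The contribution is the second one.

Let us explain the difficulty. A conjugacy of radial fields can only permute the rays by a homeomorphism of the sphere and shift their settling times by a continuous function. In the plane it must even respect the cyclic order of the rays. We will place countably many markers on the sphere, each carrying a height and an element of $G$, such that moving the group element by $\delta$ costs $\delta$ in height. The main step, Lemma~\ref{lem:match}, shows that a translation of $G$ can be absorbed by an order-preserving permutation of the markers and a continuous change of the heights.

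Two ideas are borrowed. Storing information in cluster sets of small markers, matched up to errors that tend to zero, follows \cite{Z,Dai}. Correcting a back-and-forth construction by small vertical adjustments is modelled on the uniqueness proof for hairy arcs \cite{AO}.

\subsection{Settling times}
For a radial field we have $\dot\theta=0$ and $\dot u=v$, so the origin is globally asymptotically stable. Define
\[
\tau_X(\theta,u):=\int_0^u\frac{\mathrm du'}{v(\theta,u')},\qquad T_X(\theta):=\int_0^{\infty}\frac{\mathrm du'}{v(\theta,u')}\in(0,+\infty].
\]
Thus $T_X$ is the settling time from the unit sphere. The coordinates $(\theta,\tau)$, with $\tau=\tau_X(\theta,u)$, identify $\R^n\setminus\{0\}$ homeomorphically with $\{(\theta,\tau):\tau<T_X(\theta)\}$. In them, $\varphi_X^t$ adds $t$ to $\tau$ if $\tau+t<T_X(\theta)$, and maps to the origin otherwise.

For $T,T':\Sp^{n-1}\to[0,+\infty]$, write $T\sim T'$ if
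\begin{equation}\label{sim}
T'\circ g=T+c
\end{equation}
for a homeomorphism $g$ of $\Sp^{n-1}$ and a continuous $c:\Sp^{n-1}\to\R$. This is an equivalence relation.

\begin{lemma}\label{lem:inv}
For radial fields $X$ and $X'$, conjugacy, local conjugacy and $T_X\sim T_{X'}$ are equivalent.
\end{lemma}
\begin{proof}
If \eqref{sim} holds for $T_X$ and $T_{X'}$, then $(\theta,\tau)\mapsto(g(\theta),\tau+c(\theta))$ defines a homeomorphism $h$ of $\R^n\setminus\{0\}$. Since $c$ is bounded and $\tau=u$ for $u\leq0$, it extends to a homeomorphism of $(\R^n\setminus\{0\})\cup\{\infty\}$. Passing to the one-point compactification of that space extends it to $0$. The result is a conjugacy by the description of the semiflows above.

Conversely, let $h:U\to U'$ be a local conjugacy. It fixes $0$, the only equilibrium. Two nonzero points lie on the same ray exactly when the semiflow takes one to the other, so $h$ induces a bijection $g$ of the rays. Fix $u_0$ with $e^{-u_0}\Sp^{n-1}\subset U$. In the coordinates of $X'$, the point $h(e^{-u_0}\theta)$ has the form $(g(\theta),\tau_X(\theta,u_0)+c(\theta))$ with $g$ and $c$ continuous. By compactness, $g$ is a homeomorphism. The points $e^{-u_0}\theta$ and $h(e^{-u_0}\theta)$ need the same time to reach $0$, which is \eqref{sim}.
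\end{proof}

\begin{lemma}\label{lem:real}
Suppose that \eqref{nonosgood} holds, let $r\in(0,1)$ and let $Y$ be compact and metrizable. Let $(y,\theta)\mapsto T_y(\theta)\in[0,+\infty]$ be lsc on $Y\times\Sp^{n-1}$. Then there is a continuous family of radial fields $X_y\in\V$, equal to $-x$ outside $B(0,r)$, such that $T_{X_y}=T_y+c_y$ with $c_y(\theta)$ continuous on $Y\times\Sp^{n-1}$.
\end{lemma}
\begin{proof}
Choose continuous functions $0\leq F_1\leq F_2\leq\cdots$ on $Y\times\Sp^{n-1}$ that converge pointwise to $T$. By Stone--Weierstrass, approximate $F_k+1-2^{-k}$ within $2^{-k-2}$ by a polynomial in $\theta$ whose coefficients are continuous in $y$. The first approximation and the successive differences give strictly positive functions $q_k$ of the same kind with $\sum_{k\geq1}q_k=T+1$.

Put $\Omega(u):=e^u\omega(e^{-u})$. It is nondecreasing by concavity, and $\Omega(u+1)\leq e\,\Omega(u)$. By \eqref{nonosgood}, $\int_0^\infty\mathrm du/\Omega<+\infty$, so $\Omega\to+\infty$. Mollifying $\Omega$ and interpolating with $1$ gives a smooth $v_0>0$ with $v_0=1$ for $u\leq\ln(1/r)$ and
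\[
\Omega/C\leq v_0,\qquad v_0+|v_0'|\leq C\Omega\qquad\text{on }[0,+\infty).
\]
Let $\chi:\R\to[0,1]$ be smooth and supported in $[-1,2]$, with $\chi^{-1}(1)=[0,1]$. We will choose $u_k\to+\infty$ such that the windows $[u_k-1,u_k+2]$ are disjoint and lie in $(\ln(1/r),+\infty)$. Set $v_y:=v_0$ outside the windows, and on the $k$th window set
\[
v_y(\theta,u):=\bigl(1-\chi(u-u_k)\bigr)v_0(u)+\frac{\chi(u-u_k)}{q_k(y,\theta)}.
\]
Crossing this window takes time $q_k+e_k$, where the continuous function $e_k(y,\theta)$ is the time spent in the two outer unit intervals. There, $1/v_y\leq((1-\chi)m+\chi/M)^{-1}$, with $m$ the minimum of $v_0$ on the window and $M:=\max q_k$. As $u_k\to+\infty$ we have $m\to+\infty$, so $e_k\to0$ uniformly by dominated convergence. Hence we can choose the $u_k$, one after the other, so large that
\[
e_k\leq2^{-k},\qquad 1/q_k+\|\nabla_\theta(1/q_k)\|\leq\Omega(u_k-1)\qquad\text{on }Y\times\Sp^{n-1}.
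\]
For $X_y(x):=-v_yx$, it follows that $T_{X_y}$ is the sum of $T_y$, the uniformly convergent series $\sum_ke_k$, and a finite constant.

We also have $v_y+\|\nabla v_y\|\leq C\Omega(u)$ for $u\geq0$. Therefore $\|X_y(x)\|\leq C\omega(\|x\|)$ and $\|\mathrm DX_y(x)\|\leq C\omega(\|x\|)/\|x\|$ for $0<\|x\|\leq2$, with $C$ independent of $y$. Let $0<\delta:=\|x-x'\|\leq1$ and $\|x\|\geq\|x'\|$. If $\|x\|\leq2\delta$, then $\|X_y(x)-X_y(x')\|\leq2C\omega(2\delta)\leq4C\omega(\delta)$. Otherwise the segment from $x$ to $x'$ avoids $B(0,\delta)$, and outside this ball $\|\mathrm DX_y\|\leq C\omega(\delta)/\delta$. Thus $X_y\in\V$. Finally, $X_y$ depends continuously on $y$ on every compact annulus and is uniformly small near $0$, so the family is continuous.
\end{proof}

\subsection{Wells}
Let $(Z,d)$ be a nonempty separable metric space with $d\leq1$, and let $Z_0\subseteq Z$ be countable and dense. A \textit{type} is a function on $Z$ of the form
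\begin{equation}\label{type}
\max\{t+d(z,\cdot),\,s\}
\end{equation}
with $t,s\in\Q$ and $z\in Z_0$. Types are bounded and $1$-Lipschitz. They form a countable set $\F$ that contains the rational constants and is closed under adding rationals and under the truncations
\[
f^s:=\max\{f,s\},\qquad s\in\Q.
\]
By density, for any function $\psi$ of the form \eqref{type} with $t,s\in\R$ and $z\in Z$, and any $\eta>0$, some type lies between $\psi$ and $\psi+\eta$. We refer to this as \textit{approximation from above}.

A \textit{mark} is a triple $(t,z,k)\in\Q\times Z_0\times\N$. It lies \textit{above} $f\in\F$ if $t\geq f(z)$, or equivalently if $t+d(z,\cdot)\geq f$. A type $\psi$ lies above $f$ if $\psi\geq f$. We use finite strings in which marks and types alternate. Such a string is a \textit{word} if it begins and ends with a type. It is a \textit{filling} if it begins and ends with a mark, where a single mark is allowed. A \textit{move} replaces one type $f$ in a word by
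\begin{equation}\label{move}
f^s\,w\,f\qquad\text{or}\qquad f\,w\,f^s,
\end{equation}
where $s\in\Q$ and $w$ is a filling with all entries above $f^s$. For $s\leq\inf f$, both become $f\,w\,f$. A word is \textit{derived} from $f$ if it arises from the one-letter word $f$ by finitely many moves. All its entries then lie above $f$.

A \textit{marked order} is a countable linear order in which each element $\sigma$ carries a mark $(t_\sigma,z_\sigma,k_\sigma)$. Isomorphisms preserve order and marks. Given marked orders $W(f)$, $f\in\F$, and a string $w$, let $[w]$ be the ordered sum obtained by replacing each type $\psi$ with $W(\psi)$, and each mark with a single element carrying that mark. These single elements are the \textit{separators} of $[w]$.

\begin{lemma}\label{lem:wells}
There are nonempty marked orders $W(f)$, $f\in\F$, with the following properties.
\begin{enumerate}[(W1)]
\item $W(f)\cong[\mathbf w]$ for every word $\mathbf w$ derived from $f$.
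\item For every finite $\Sigma\subset W(f)$, there are a word $\mathbf w$ derived from $f$ and an isomorphism $W(f)\to[\mathbf w]$ that maps $\Sigma$ to separators.
\end{enumerate}
\end{lemma}
\begin{proof}
The \textit{shuffle} of a nonempty countable family $(O_i)$ of marked orders is $\sum_{q\in\Q}O_{i(q)}$, where each index is taken on a dense subset of $\Q$. We call the summands \textit{cells}. By Cantor's back-and-forth argument, any two countable dense orders without endpoints, densely coloured by the same indices, are isomorphic as coloured orders \cite{Ros}. So the part of a shuffle before a given cell, the part after it, and every nonempty countable ordered sum of copies of the shuffle are all isomorphic to the shuffle. These isomorphisms map cells identically onto cells.

We solve the equations
\begin{gather*}
L(f)=\sum_{s\in\Q\text{ decreasing}}P(f^s),\qquad R(f)=\sum_{s\in\Q\text{ increasing}}P(f^s),\qquad W(f)=L(f)+R(f),\\
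P(f)=\text{the shuffle of }R(f)+[w]+L(f)\text{ over all fillings }w\text{ above }f.
\end{gather*}
Fix the colourings and start with $P_0(f):=\varnothing$. Obtain $P_{j+1}(f)$ by using the orders $P_j(\cdot)$ on the right-hand sides. This gives increasing sequences, whose unions solve the equations and are nonempty. The \textit{depth} of an element of $P(f)$ is the least $j$ such that it belongs to $P_j(f)$. Elements of $L$, $R$ and $W$ inherit their depth from the summand $P(\cdot)$ that contains them. An element of a cell that has depth $j$ is either a separator of $[w]$, or has depth $j-1$ in the copy of $R$, $W$ or $L$ inside that cell which contains it.

Since $(f^s)^{s'}=f^{\max\{s,s'\}}$, we have
\[
L(f^s)\cong\sum_{s'>s}P(f^{s'})+P(f^s),
\]
with $s'$ decreasing. Take a cell $R(f^s)+[w]+L(f^s)$ in the summand of $L(f)$ with index $s$. The part of $L(f)$ before this cell is isomorphic to $L(f^s)$. The part after it is isomorphic to $P(f^s)+\sum_{s'<s}P(f^{s'})$, and putting $L(f^s)$ in front of that gives a copy of $L(f)$. Consequently,
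\[
W(f)\cong L(f^s)+R(f^s)+[w]+L(f)+R(f)=[f^s\,w\,f].
\]
Symmetrically, a cell in $R(f)$ gives $W(f)\cong[f\,w\,f^s]$. Every move occurs in this way, which proves (W1).

The rearrangements just used preserve depth, as they map cells identically onto cells. So an element of the chosen cell either becomes a separator or has smaller depth in the new copy of $W(\cdot)$ that contains it. Induction on depth proves (W2) for one element. For a finite set, treat the elements one at a time.
\end{proof}

We call any family satisfying (W1) and (W2) a \textit{system of wells} over $Z_0$. A copy of $W(f)$ is a \textit{well} of type $f$. An isomorphism onto $[\mathbf w]$, with $\mathbf w$ derived from $f$, is a \textit{splitting} of the well into separators and smaller wells. These can be split in turn. We record three consequences.
\begin{itemize}
\item By (W2), all marks in a well of type $f$ lie above $f$.
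\item By (W2) and since wells are nonempty, a well is a dense order without endpoints.
\item By (W1) and repeated moves $f\to f\,\mu\,f$, every mark $\mu$ above $f$ occurs infinitely often in a well of type $f$.
\end{itemize}

\begin{lemma}[Matching]\label{lem:match}
Let $D$ and $D'$ be wells of type $0$ from systems over two countable dense sets $Z_0,Z_0'\subseteq Z$. There is an order isomorphism $\pi:D\to D'$ such that $k_{\pi\sigma}=k_\sigma$ for all $\sigma$, $d(z_\sigma,z_{\pi\sigma})\to0$ as $\sigma\to\infty$, and the shifts $c_\sigma:=t_{\pi\sigma}-t_\sigma$ satisfy:
\begin{enumerate}
\item[$(*)$] for every $\varepsilon>0$ there is a finite $\Sigma\subset D$ such that $c_\sigma$ oscillates by at most $\varepsilon$ on each of the intervals into which $\Sigma$ cuts $D\setminus\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\F$ and $\F'$ be the two sets of types, and let $c\in\Q$ and $\delta\in\Q_{>0}$. Call $f\in\F$ and $f'\in\F'$ \textit{$(c,\delta)$-close} if $\|f+c-f'\|_\infty<\delta$. Call marks $(t,z,k)$ and $(t',z',k')$ $(c,\delta)$-close if $k=k'$ and $|t+c-t'|+d(z,z')<\delta$.

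\textit{Step 1: copying a word.} Let $f,f'$ be $(c,\delta)$-close and let $\mathbf w$ be derived from $f$. We claim that some word $\mathbf w'$ of the same length, derived from $f'$, is entrywise $(c,\delta)$-close to $\mathbf w$.

By induction it suffices to copy one move \eqref{move}. Put $\rho:=\|f+c-f'\|_\infty$ and choose $\eta>0$ with $\rho+3\eta<\delta$. We use the truncation $(f')^{s+c}$, which is within $\rho$ of $f^s+c$. For a type $\psi$ of the filling, we have $\psi+c+\rho\geq(f')^{s+c}$, and we approximate $\psi+c+\rho$ from above in $\F'$ within $\eta$. For a mark $(t,z,k)$ of the filling, take $(t',z',k)$ with $z'\in Z_0'$, $d(z,z')<\eta$ and rational $t'\in t+c+\rho+[\eta,2\eta]$. This mark lies above $(f')^{s+c}$, because types are $1$-Lipschitz. All errors are below $\delta$, which proves the claim. The same holds with the two sides interchanged.

\textit{Step 2: trading the error for shifts.} Let $f,f'$ be $(c,\delta)$-close and let $\delta'\in\Q_{>0}$. We claim that there are words of equal length, derived from $f$ and $f'$, in which each pair of corresponding entries is $(\tilde c,\delta')$-close for some $\tilde c\in\{c-2\delta,c,c+2\delta\}$.

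Moves commute with adding a rational constant, so we may assume that $c=0$. Take rationals $s_i:=s_0-i\delta$ for $0\leq i\leq N$, with $N\geq1$, such that $s_N\leq f,f'\leq s_0$. Put $a_i:=f^{s_i}$ and $b_i:=(f')^{s_i}$. Then
\[
a_0=b_0,\qquad a_N=f,\qquad b_N=f',\qquad\|a_i-b_i\|_\infty<\delta,\qquad b_{i+1}\geq b_i-\delta.
\]
Let $\hat a_i\in\F'$ approximate $a_i+2\delta$ from above, and let $\hat b_i\in\F$ approximate $b_i+2\delta$ from above, both within $\delta'/2$. Then $\hat b_{i+1}\geq a_i$ and $\hat a_i\geq b_i$. Suppressing the marks, consider the two palindromes
\[
\begin{array}{rccccccccccccc}
\mathbf w= & a_0&\hat b_1&a_1&\hat b_2&\cdots&\hat b_N&a_N&\hat b_N&\cdots&\hat b_2&a_1&\hat b_1&a_0,\\[2pt]
\mathbf w'= & b_0&b_1&\hat a_1&b_2&\cdots&b_N&\hat a_N&b_N&\cdots&b_2&\hat a_1&b_1&b_0.
\end{array}
\]
Every suppressed mark is $(s_0,z,1)$ in $\mathbf w$ and $(s_0,z',1)$ in $\mathbf w'$, for fixed $z\in Z_0$ and $z'\in Z_0'$ with $d(z,z')<\delta'$. These marks lie above all $a_i$ and all $b_i$, respectively.

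The word $\mathbf w$ is derived by the moves $f\to a_i\,\hat b_{i+1}\,f$ for $i=0,\dots,N-1$, followed by their mirror images in the same order. The word $\mathbf w'$ is derived by $f'\to b_0\,f'$ and $f'\to b_i\,\hat a_i\,f'$ for $i=1,\dots,N-1$, then their mirror images, and finally $f'\to b_N\,\hat a_N\,f'$. The pairs $(\hat b_i,b_i)$ have shift $-2\delta$ and the pairs $(a_i,\hat a_i)$ have shift $2\delta$. The pairs $(a_0,b_0)$ and the pairs of marks have shift $0$. This proves the claim.

\textit{Step 3: back and forth.} Enumerate $D$ and $D'$, and let $\delta_j:=2^{-j}$. We construct successively finer splittings of $D$ and $D'$, of equal length at each stage $j$. The types of corresponding wells $I,I'$ at stage $j$ will be $(c_I,\delta_j)$-close for some $c_I\in\Q$. Stage $0$ is the trivial splitting, with shift $0$.

Given stage $j$, use (W2) to make the $(j+1)$st element of $D$ a separator, if it is not one already. Copy this splitting in the corresponding well of $D'$, using Step~1 and (W1). Do the same for the $(j+1)$st element of $D'$. Then split every pair of corresponding wells by Step~2 and (W1), with $\delta'=\delta_{j+1}$. This is stage $j+1$. Each pair of wells or separators created inside $I,I'$ is $(\tilde c,\delta_j)$-close for a shift with $|\tilde c-c_I|\leq2\delta_j$.

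Matching corresponding separators gives an order isomorphism $\pi:D\to D'$ that preserves $k$. If $\sigma$ lies in a well $I$ of stage $j$, then $d(z_\sigma,z_{\pi\sigma})<\delta_j$ and
\[
|c_\sigma-c_I|\leq\delta_j+\sum_{i\geq j}2\delta_i=5\delta_j.
\]
Taking for $\Sigma$ the separators of a late stage finishes the proof.
\end{proof}

\subsection{Encoding the orbits}
Let $G$ act on $Y$ as in Theorem~\ref{thm}, and regard $Y$ as a subset of $[0,1]^{\N}$. Take $Z:=G$ with a compatible right-invariant metric $d\leq1$, which exists by the Birkhoff--Kakutani theorem. Fix a countable dense $Z_0\subseteq G$, a system of wells over $Z_0$, and $D:=W(0)$. Note that $t_\sigma\geq0$ on $D$.

Identify $D$, as an ordered set, with the set of gaps of the middle-thirds Cantor set $K\subset[0,1]$. Let $J_\sigma=[\theta_\sigma-\varrho_\sigma,\theta_\sigma+\varrho_\sigma]$ be the closed middle third of the gap $\sigma$. The \textit{position} and the \textit{label} of $\sigma$ are
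\[
p_\sigma:=(\theta_\sigma,t_\sigma)\in\R^2,\qquad\lambda_\sigma(y):=3^{-k_\sigma}\bigl(1+(z_\sigma y)_{k_\sigma}\bigr)\in(0,1).
\]
Only the label depends on $y$, and it does so continuously.

\begin{lemma}\label{lem:same}
Let $y'\in Gy$. There are an order automorphism $\pi$ of $D$, an increasing homeomorphism $g$ of $\R$ and a continuous, compactly supported $c:\R\to\R$ such that:
\begin{enumerate}[(i)]
\item $g$ is the identity outside $[0,1]$ and maps each gap $\sigma$ affinely onto the gap $\pi\sigma$;
\item $c=t_{\pi\sigma}-t_\sigma$ on $J_\sigma$;
\item $\varepsilon_\sigma:=\lambda_{\pi\sigma}(y')-\lambda_\sigma(y)\to0$ as $\sigma\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=\gamma y'$. Right translation by $\gamma$ is an isometry, so replacing every mark $(t,z,k)$ by $(t,z\gamma,k)$ gives a system of wells over $Z_0\gamma$. Apply Lemma~\ref{lem:match} to the translated copy of $D$ and to $D$ itself. We get $\pi$ with $k_{\pi\sigma}=k_\sigma$ and $z_{\pi\sigma}=\gamma_\sigma z_\sigma\gamma$, where $\gamma_\sigma\to1_G$. Thus $z_{\pi\sigma}y'=\gamma_\sigma z_\sigma y$. Since $Y$ is compact, $\gamma_\sigma$ converges uniformly to the identity of $Y$, which gives (iii). The gaps are dense in $[0,1]$, so (i) defines a homeomorphism.

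Put $c:=c_\sigma$ on $J_\sigma$. For $\theta\in K$, let $c(\theta)$ be the limit of $c_\sigma$ as $\theta_\sigma\to\theta$, which exists by $(*)$. Put $c:=0$ outside $(-1,2)$ and interpolate affinely on the remaining intervals. Then $c$ is continuous on each closed gap and on $\R\setminus(0,1)$. For $\varepsilon$ and $\Sigma$ as in $(*)$, it oscillates by at most $\varepsilon$ on each of the finitely many closed intervals left when the gaps in $\Sigma$ are removed from $[0,1]$. Hence $c$ is continuous.
\end{proof}

For the converse, let $A\subseteq K\times\R$ be the closed set of limits of sequences $p_{\sigma_i}$ with $\sigma_i\to\infty$. Every mark with $t\geq0$ occurs infinitely often in $D$, so $A$ is nonempty and unbounded. For $a\in A$, let $\Lambda_y(a)$ be the set of all limits of $\lambda_{\sigma_i}(y)$ along sequences with $p_{\sigma_i}\to a$.

\begin{lemma}\label{lem:recover}
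Let $H$ be a homeomorphism between nonempty relatively open subsets of $A$ such that $\Lambda_{y'}\circ H=\Lambda_y$. Then $y'\in Gy$.
\end{lemma}
\begin{proof}
Let $U=J\times(t_1,t_2)$ be an open rectangle around a point $a\in A$, and let $p_{\sigma_i}\to a$. By (W2), split $D$ such that all gaps of length at least $3^{-m}$ are separators. One well $I_0$ of this splitting, of type $f$ say, contains infinitely many $\sigma_i$. Its gaps lie in an interval of length $3^{-m}$, so they lie in $J$ if $m$ is large.

Pick $\sigma_i\in I_0$ with $p_{\sigma_i}\in U$, and let $\mu=(t^*,z^*,k^*)$ be its mark. The type $\psi:=t^*+d(z^*,\cdot)$ lies above $f$. The move $f\to f\,\mu\,\psi\,\mu\,f$ produces a well $I\subset I_0$ of type $\psi$ between two separators. Let $J'\subseteq J$ be the open interval between the midpoints of these two gaps. For $0<\varepsilon<t_2-t^*$, the rectangle $U_\varepsilon:=J'\times(t_1,t^*+\varepsilon)\subseteq U$ has two properties.
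\begin{enumerate}[(a)]
\item For every $k$, it contains infinitely many $p_\sigma$ with mark $(t^*,z^*,k)$. These accumulate in $(K\cap J')\times\{t^*\}$, so $U_\varepsilon$ meets $A$.
\item If $p_\sigma\in U_\varepsilon$, then $\sigma\in I$, so $t^*+d(z^*,z_\sigma)\leq t_\sigma<t^*+\varepsilon$. Hence $d(z^*,z_\sigma)<\varepsilon$.
\end{enumerate}

Fix a compatible \textit{complete} metric $d^*$ on $G$. Let $A_j$ be the set of points of $A$ that have a neighbourhood on which the $z_\sigma$ form a set of $d^*$-diameter at most $1/j$. It is open in $A$, and it is dense by (a) and (b). So $A_\infty:=\bigcap_jA_j$ is comeagre in $A$.

For $a\in A_\infty$, completeness gives a $z\in G$ such that $z_{\sigma_i}\to z$ whenever $p_{\sigma_i}\to a$. By (a), every value of $k$ occurs arbitrarily close to $a$. Therefore, for all $y\in Y$,
\[
\Lambda_y(a)=\{0\}\cup\{3^{-k}(1+(zy)_k):k\in\N\}.
\]
This set determines $zy$, since the intervals $[3^{-k},2\cdot3^{-k}]$ are disjoint. By Baire's theorem there is an $a\in A_\infty$ in the domain of $H$ with $H(a)\in A_\infty$. Then $zy=z'y'$ for some $z,z'\in G$.
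\end{proof}

\subsection{Proof of the theorem and the corollary}
\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemmas~\ref{lem:inv} and~\ref{lem:real}, it suffices to construct a jointly lsc family $T_y:\Sp^{n-1}\to[0,+\infty]$, uniformly bounded if $n\geq3$, such that $T_y\sim T_{y'}$ exactly when $y'\in Gy$. We identify $\Sp^{n-1}$ with $\R^{n-1}\cup\{\infty\}$.

\textit{The case $n=2$.} Let $\ell_\sigma:\R\to[0,1]$ be continuous and supported in the gap $\sigma$, and let it map $J_\sigma$ affinely and increasingly onto $[0,1]$. Define
\[
T_y(\theta):=\begin{cases}
t_\sigma+\lambda_\sigma(y)\ell_\sigma(\theta)&\theta\in J_\sigma,\\
\liminf_{\theta_\sigma\to\theta}t_\sigma&\theta\in K,\\
+\infty&\text{otherwise}.
\end{cases}
\]
This family is jointly lsc. Off $K$ this holds because $J_\sigma$ is closed, and on $K$ it follows from the definition of the lower limit and $T_y\geq t_\sigma$ on $J_\sigma$.

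If $y'\in Gy$, take the data of Lemma~\ref{lem:same}. Then
\[
T_{y'}\circ g=T_y+c+\sum_\sigma\varepsilon_\sigma\ell_\sigma.
\]
On $J_\sigma$ this follows from (i) and (ii). On $K$ it follows from $\theta_{\pi\sigma}=g(\theta_\sigma)$, $t_{\pi\sigma}=t_\sigma+c(\theta_\sigma)$ and the continuity of $c$. Elsewhere both sides are infinite. The series converges uniformly, since its terms have disjoint supports and $\varepsilon_\sigma\to0$. So $T_y\sim T_{y'}$.

Conversely, let $T_{y'}\circ g=T_y+c$ as in \eqref{sim}. The $J_\sigma$ are exactly the components of $\{T_y<+\infty\}$ with more than one point, and likewise for $y'$. Hence $g(J_\sigma)=J_{\pi\sigma}$ for a bijection $\pi$ of $D$. The oscillation of $c$ on $J_\sigma$ tends to $0$ as $\sigma\to\infty$. Comparing minima and maxima on these intervals gives
\[
t_{\pi\sigma}-t_\sigma-c(\theta_\sigma)\to0,\qquad\lambda_{\pi\sigma}(y')-\lambda_\sigma(y)\to0.
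\]
Also $\theta_{\pi\sigma}-g(\theta_\sigma)\to0$. Consider the homeomorphism $H(\theta,t):=(g(\theta),t+c(\theta))$ of $\Sp^1\times\R$. Along $\sigma_i\to\infty$, we have $p_{\sigma_i}\to a$ exactly when $p_{\pi\sigma_i}\to H(a)$. Thus $H(A)=A$ and $\Lambda_{y'}\circ H=\Lambda_y$, so $y'\in Gy$ by Lemma~\ref{lem:recover}.

\textit{The case $n\geq3$.} Now there is room to represent the heights geometrically. Write points of $\R^{n-1}$ as $(\theta,\xi)\in\R\times\R^{n-2}$ and embed the plane by $(\theta,t)\mapsto(\theta,t\mathbf e_1)$. Let $Q_\sigma$ be the open cube with centre $p_\sigma$ and half-side $\varrho_\sigma$, and put $\beta_\sigma(x):=\max\{0,1-\|x-p_\sigma\|_\infty/\varrho_\sigma\}$. Define
\[
T_y:=1+\lambda_\sigma(y)\beta_\sigma\ \text{ on }Q_\sigma,\qquad T_y:=0\ \text{ outside }\textstyle\bigcup_\sigma Q_\sigma.
\]
This family is jointly lsc and bounded by $2$.

If $y'\in Gy$, take the data of Lemma~\ref{lem:same}. Let $\chi_\sigma:\R\to[0,1]$ be continuous, supported in the gap $\sigma$ and equal to $1$ on $J_\sigma$. Let $\mathrm{sat}$ clip each coordinate to $[-1,1]$, and set
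\[
\Gamma(\theta,\xi):=\Bigl(g(\theta),\ \xi+c(\theta)\mathbf e_1+\sum_\sigma(\varrho_{\pi\sigma}-\varrho_\sigma)\,\chi_\sigma(\theta)\,\mathrm{sat}\Bigl(\frac{\xi-t_\sigma\mathbf e_1}{\varrho_\sigma}\Bigr)\Bigr).
\]
The series converges uniformly, as its terms have disjoint supports and $\varrho_{\pi\sigma}-\varrho_\sigma\to0$. For fixed $\theta$, each coordinate of $\xi$ undergoes an increasing homeomorphism of $\R$. So $\Gamma$ is a continuous bijection at bounded distance from the identity, and it extends to a homeomorphism of $\Sp^{n-1}$. On $Q_\sigma$ it equals $x\mapsto p_{\pi\sigma}+(\varrho_{\pi\sigma}/\varrho_\sigma)(x-p_\sigma)$. Therefore $T_{y'}\circ\Gamma=T_y+\sum_\sigma\varepsilon_\sigma\beta_\sigma$, and this series also converges uniformly. So $T_y\sim T_{y'}$.

Conversely, let $T_{y'}\circ g=T_y+c$. Both $T_y$ and $T_{y'}$ are discontinuous exactly on the boundary $\Delta$ of $\bigcup_\sigma Q_\sigma$ in $\Sp^{n-1}$, and both vanish there. Hence $g(\Delta)=\Delta$ and $c=0$ on $\Delta$. The cubes are components of $\Sp^{n-1}\setminus\Delta$, and both functions vanish on all other components. Since $T_y+c>0$ at points of $Q_\sigma$ close to $\partial Q_\sigma\subset\Delta$, the component $g(Q_\sigma)$ is a cube. The same holds for $g^{-1}$, so $g(Q_\sigma)=Q_{\pi\sigma}$ for a bijection $\pi$ of $D$.

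The spherical diameters of the cubes tend to $0$, so $\sup_{Q_\sigma}|c|\to0$. Comparing maxima gives $\lambda_{\pi\sigma}(y')-\lambda_\sigma(y)\to0$. The spherical distance from $g(p_\sigma)$ to $p_{\pi\sigma}$ tends to $0$ as well. Thus $g$ preserves $A\cup\{\infty\}$. It restricts to a homeomorphism $H:A\setminus\{g^{-1}(\infty)\}\to A\setminus\{g(\infty)\}$ with $\Lambda_{y'}\circ H=\Lambda_y$. Lemma~\ref{lem:recover} gives $y'\in Gy$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If \eqref{nonosgood} fails, every $X\in\V$ is uniquely integrable by Osgood's theorem and complete by linear growth. So \cite[Thm.~2]{KS}, quoted in the introduction, applies.

Suppose that \eqref{nonosgood} holds. For every Polish group $G$, every Borel $G$-space admits an equivariant Borel embedding into a compact metrizable space with a continuous $G$-action \cite[Thm.~2.6.6]{BK}. So Theorem~\ref{thm} reduces $E_{\mathrm{grp}}$ to conjugacy on $\V$, and for $n\geq3$ to conjugacy of its finite-time stable members.

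For the upper bound, forward uniqueness makes $X\mapsto\varphi_X$ a continuous map from $\V$ to the Polish space $C(\R_{\geq0}\times\R^n,\R^n)$ \cite[Ch.~II, Thm.~3.2]{Hartman}. The Polish group of homeomorphisms of $\R^n$ acts continuously on that space by conjugation. Hence conjugacy reduces to an orbit equivalence relation, and so to $E_{\mathrm{grp}}$.
\end{proof}

\begin{remark}[No normal forms inside the ball]
All the fields $X_y$ already satisfy the conclusion of \cite[Thm.~II.1]{J} for the given $r$, with the identity as change of coordinates. Yet, for $n\geq2$ and under \eqref{nonosgood}, no Borel assignment of normal forms or of points in a Polish space gives complete invariants on $\V$, since conjugacy would then be a Borel relation. No Borel assignment of countable graphs or groups, taken up to isomorphism, gives complete invariants either. Conversely, the proof of the upper bound applies to arbitrary semiflows on $\R^n$. Dropping stability or regularity therefore cannot make conjugacy any harder.
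\end{remark}

\section{Examples}
We first show the simplest invariant that practical linearization misses, and then specialize Theorem~\ref{thm} to two group actions.

\subsection{A single jump}
On $\R^2$, write $\rho:=\|x\|$ and $\kappa:=1-x_1/\rho$. For $b\geq0$, take a radial field that is given for $0<\rho\leq1/4$ by
\[
\dot x=-\frac{2x}{\sqrt\rho}\left(1+\frac{b\,\kappa}{(\kappa+\sqrt\rho)^2}\right)^{-1}.
\]
Integrating in the variable $\sqrt\rho$, the time needed to reach $0$ from this region is $\sqrt\rho+b\sqrt\rho/(\kappa+\sqrt\rho)$ if $\kappa>0$, and $\sqrt\rho$ if $\kappa=0$. So the field is finite-time stable, and $T_X$ is continuous except for a drop of size $b$ at one point. The size of this drop is preserved by \eqref{sim}. By Lemma~\ref{lem:inv}, different values of $b$ give fields that are not even locally conjugate.

\subsection{Graphs and sequences}
Fix $\omega$ satisfying \eqref{nonosgood}. Let the permutation group of $\N$ act on the compact space of graphs on $\N$. Theorem~\ref{thm} assigns a planar field to each graph, continuously, such that two fields are conjugate exactly when the graphs are isomorphic.

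Next, let the Banach space $c_0$ act on $(\R/\mathbb Z)^{\N}$ by translation. Now $X_y$ and $X_{y'}$ are conjugate exactly when $y_k-y_k'\to0$. This is a compact family of planar fields in which every conjugacy class is dense and meagre. Thus no approximation of $X_y$, however accurate, rules out any conjugacy class of the family. This bears on the questions about learning stable dynamics raised in \cite{J}.

\section{Discussion}
The dimension restriction in Corollary~\ref{cor} is necessary. For $n=1$ the sphere has two points, and Lemma~\ref{lem:inv} leaves three classes of radial fields. It is also essential that conjugacies preserve time, since all radial fields have the same oriented orbits in $\R^n\setminus\{0\}$. In our examples, even the set of states that reach the origin in finite time does not depend on $y$. All the information is carried by the values of the settling time.

We have not settled the finite-time stable case in the plane. Our planar fields have rays with infinite settling time. These rays provide the room to interpolate the shift $c$ between markers, and they allow the heights $t_\sigma$ to be unbounded. We do not know whether conjugacy of finite-time stable planar fields is bireducible with $E_{\mathrm{grp}}$.

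Finally, Theorem~\ref{thm} uses infinitely many scales near the origin, so it says nothing about semialgebraic fields. Section~III-A shows that continuous moduli already occur for fields that are semialgebraic near the origin, and a classification of those may be within reach.

\end{document}
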